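# A Sharp Lower Bound for Order-Preserving Control Charts under Repeated Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-restarting CUSUM charts with an upper boundary minimise worst-case mean delays when independent observations switch between two known distributions. We ask how short the periods between switches may be if, over $n$ observations, every period is to be signalled and no correct signal is to be reversed within its period. Assuming finite Kullback–Leibler divergences, we find the critical length, to first order, for order-preserving charts. These are the time-homogeneous scalar charts with two thresholds whose update, made on subgroups of an arbitrary fixed size, is non-decreasing in the current value. For a unit shift in a normal mean the critical length is $(32/3)\log n$. The best non-restarting CUSUM chart needs $(6+4\sqrt2)\log n$, whereas a chart that restarts attains the unrestricted optimum $8\log n$. Both gaps are strict for every pair of distinct distributions satisfying our assumption.

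## 1 Introduction

The cumulative sum (CUSUM) chart of Page (1954) adds up evidence that independent observations $X_1,X_2,\dots$ have moved from an in-control distribution $F_0$ to an out-of-control distribution $F_1$. For a process that can also move back, Gandy and Lau (2013) proposed to let the chart run on after a signal and to cap it. With $\ell=dF_1/dF_0$ and $Y_t=\log\ell(X_t)$, the chart is

$$R_t=\min\{\max(R_{t-1}+Y_t,0),h\}.\tag{1}$$

Lau and Gandy (2013) run two copies of (1), with $R^L_0=0$ and $R^U_0=h$. They signal out-of-control when $R^L_t\ge k_L$ and in-control when $R^U_t\le h-k_U$. Building on Lorden (1971) and Moustakides (1986), they show that this minimises the worst-case mean delay in both directions, subject to run length constraints. They take the result as an argument for not restarting.

Their analysis rests on one property of (1): two copies driven by the same data never cross. This identifies the worst past, and it forces all copies to merge once the extreme ones do. We study the limits of every chart with this property.

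**Definition 1.** An *order-preserving chart with subgroup size* $d$ consists of an interval $\mathcal S\subseteq\mathbb R$, a starting value $R_0\in\mathcal S$, disjoint subsets $A_0,A_1$ of $\mathcal S$, and a recursion

$$R_i=g(R_{i-1};X_{(i-1)d+1},\dots,X_{id})\in\mathcal S.$$

Here $g$ is measurable and non-decreasing in its first argument, $A_0$ is a lower set and $A_1$ is an upper set. The chart signals state $j$ at time $id$ if $R_i\in A_j$, and gives no other signals.

The class contains (1), with any score in place of $Y_t$. It contains exponentially weighted moving averages and the Shiryaev–Roberts statistic. It also contains the posterior probability in a two-state hidden Markov model whose switching probabilities sum to at most one. Resetting a chart when it crosses a threshold generally destroys the order.

When changes are numerous, some delays will be far longer than their mean. We therefore use a different criterion from Lau and Gandy, and ask that the signals reproduce the whole sequence of in-control and out-of-control periods. For known $F_0\ne F_1$ with finite Kullback–Leibler divergences, our main result gives the shortest period length, to first order, at which order-preserving charts can do this. It is always strictly longer than the length that an unrestricted procedure needs.

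Several lines of work are close to ours. Marano and Sayed (2020) compare (1) with an exponentially weighted average. Baron and Malov (2021) alternate two restarted CUSUM statistics and control familywise false signal rates. Yu et al. (2020) give order-of-magnitude conditions for the online detection of multiple changes in an unknown mean. For a single change, Poor (1998) shows that an exponential penalty for delay leads to a CUSUM with a constant added to its increments. Huang and Veeravalli (2025) obtain upper and lower bounds of logarithmic order for high quantiles of the delay. Lower bounds for structurally restricted procedures go back at least to Hellman and Cover (1970), who restrict the number of states. We know of no earlier lower bound for tracking that uses preservation of order alone.

As an illustration, take Lau and Gandy's example $F_0=N(-1/2,1)$ and $F_1=N(1/2,1)$. The critical period lengths over $n$ observations are as follows.

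| Procedures | Critical period length |
|---|---|
| Non-restarting CUSUM charts, best $h,k_L,k_U$ | $(6+4\sqrt2)\log n\approx11.66\log n$ |
| Order-preserving charts, any fixed subgroup size | $(32/3)\log n\approx10.67\log n$ |
| All signal processes | $8\log n$ |

Thus no order-preserving redesign shortens the critical length by more than 8.5%, while restarting shortens it by 31%.

Section 2 defines the criterion, recalls the unrestricted benchmark and states the main result. Section 3 locates the non-restarting CUSUM charts and bounds the gaps for general distributions. Section 4 discusses what remains open. The proofs are in the appendices.

## 2 Tracking

### 2.1 Notation

Throughout, $F_0\ne F_1$ are known and mutually absolutely continuous, and both Kullback–Leibler divergences between them are finite. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. As in Lau and Gandy (2013), a *signal process* is an adapted process $Z$ with values in $\{0,1,\emptyset\}$, where $\emptyset$ means no signal.

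A *word* is a finite sequence $\theta$ of zeros and ones, and its *periods* are its maximal constant runs. Under $\theta$, the observations are independent with $X_t\sim F_{\theta_t}$. We write $j^t$ for $t$ copies of $j$.

**Definition 2.** A signal process $Z$ *tracks* $\theta$ if in every period, of state $j$ say, it signals $j$ at least once and does not signal $1-j$ later in that period. Let $\pi_{n,L}(Z)$ be the smallest probability of tracking over all words of length $n$ whose periods have length at least $L$.

This is a lenient requirement. The process may be wrong or silent until the last observation of a period, and it may fall silent again after one correct signal.

For $0\le\lambda\le1$ put

$$\phi(\lambda)=-\log\int\ell^\lambda\,dF_0,\qquad dF_\lambda=e^{\phi(\lambda)}\ell^\lambda\,dF_0 .$$

Let $P_\lambda$ and $E_\lambda$ refer to independent observations from $F_\lambda$. The function $\phi$ is strictly concave and continuously differentiable, and it vanishes at $0$ and $1$. Its maximum $C=\phi(\lambda^*)$ is the Chernoff information. The divergences $K_j(\lambda)=\int\log(dF_\lambda/dF_j)\,dF_\lambda$ satisfy

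$$K_0=\phi-\lambda\phi',\qquad K_1=\phi+(1-\lambda)\phi',\qquad E_\lambda Y_1=K_0(\lambda)-K_1(\lambda).$$

Hence $K_0$ increases strictly from $0$, $K_1$ decreases strictly to $0$, and both equal $C$ at $\lambda^*$. Concavity gives

$$(1-\mu)K_0(\lambda)+\mu K_1(\lambda)\ge\phi(\mu)\quad(0\le\mu\le1),\qquad\text{with equality at }\mu=\lambda.\tag{2}$$

### 2.2 The Chernoff (1952) Benchmark

The smallest sum of error probabilities in a test of $F_0$ against $F_1$ from $L$ observations is $e^{-CL+o(L)}$ (Chernoff, 1952). This also settles the tracking problem when the procedure is unrestricted.

Consider the following *restarting chart*. It has a mode $j\in\{0,1\}$, which it signals at every time, and a statistic $W$. Both start at $0$. In mode $j$,

$$W_t=\max\{W_{t-1}+(\lambda^*-j)Y_t+C,\,0\}.\tag{3}$$

When $W_t\ge CL$, the mode changes and $W_t$ is reset to $0$. This is the alternation used by Baron and Malov (2021), with increments of the kind used by Poor (1998).

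**Proposition 1.** *Let $c>0$, $L=\lceil c\log n\rceil$ and $n\to\infty$. If $c<1/C$, then $\pi_{n,L}(Z)\to0$ uniformly over all signal processes. If $c>1/C$, then $\pi_{n,L}\to1$ for the restarting chart.*

The proposition is a routine consequence of Chernoff's bound and serves only for comparison. Appendix 1 gives the argument.

### 2.3 Main Result

For $0<\gamma<C$, let $p<q$ be the two roots of $\phi=\gamma$, and put $\kappa_0=p/(1-p)$ and $\kappa_1=(1-q)/q$. Define

$$\Psi(\gamma)=\min_{0\le\lambda\le1}\left\{\frac{(K_0(\lambda)-\gamma)^+}{\kappa_0}+\frac{(K_1(\lambda)-\gamma)^+}{\kappa_1}\right\}.\tag{4}$$

Both $\kappa_j$ increase continuously with $\gamma$, so $\Psi$ is continuous and non-increasing. As $\gamma\downarrow0$ it tends to infinity, because $\max(K_0,K_1)\ge C$ and $\kappa_j\to0$. As $\gamma\uparrow C$ it tends to zero, as we see by taking $\lambda=\lambda^*$. There is therefore a unique $\gamma_{\rm ord}\in(0,C)$ with

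$$\Psi(\gamma_{\rm ord})=2\gamma_{\rm ord}.$$

**Theorem 1.** *Let $F_0,F_1$ be as in Section 2.1, and let $c>0$, $L=\lceil c\log n\rceil$ and $n\to\infty$.*

*(a) If $c<1/\gamma_{\rm ord}$, then for every fixed $d$, $\pi_{n,L}\to0$ uniformly over all order-preserving charts with subgroup size $d$.*

*(b) If $c>1/\gamma_{\rm ord}$, then for some fixed $d$ there are order-preserving charts with subgroup size $d$ for which $\pi_{n,L}\to1$.*

Part (a) is proved in Appendix 2 and part (b) in Appendix 3. In (a), the update and the thresholds may depend on $n$ in any way, and no continuity or bound on the jumps is assumed. The charts in (b) have the form (1), with $Y_t$ replaced by the median of three affine functions of the subgroup log-likelihood ratio.

The idea behind (a) is easiest to see, informally, for a normal shift of size $\Delta$. Put $I=\Delta^2/2$, and suppose that the chart is to fail with probability $e^{-\gamma L}$ per period.

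Start the chart at an intermediate level and feed it data from $F_{1/2}$. With probability at least one half it fails to rise, or with probability at least one half it fails to fall. In the first case, order preservation makes that level a barrier for every lower copy. The chart can then be held below it, under $F_1$, at a cost of $I/4$ per observation in the exponent.

Data from $F_{3/4}$ cost $9I/16$ per observation under $F_0$. They must therefore take at least $16\gamma L/(9I)$ observations to carry the chart across, or false signals would be too likely. Under $F_1$ the same data cost only $I/16$. Combining this slow passage with a wait at the barrier produces a missed period. When $\gamma=3I/16$, its cost per observation is $\frac13\cdot\frac I{16}+\frac23\cdot\frac I4=\gamma$, and for larger $\gamma$ the cost is below $\gamma$.

## 3 Room for Improvement

### 3.1 Non-Restarting CUSUM Charts

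Let $Z^*$ be the signal process of Lau and Gandy described in Section 1. We use their parameter range, $k_L,k_U>0$ and $\max(k_L,k_U)\le h\le k_L+k_U$. The two signalling conditions can then hold together only when $R^L_t=R^U_t=k_L=h-k_U$, and such ties may be resolved in any way. Since $Z^*$ uses two copies of (1) until they merge, we treat it separately. Put

$$\gamma_{\rm cus}=\min\left\{\max_{\lambda}\frac{\phi(\lambda)}{2-\lambda},\ \max_{\lambda}\frac{\phi(\lambda)}{1+\lambda}\right\}.\tag{5}$$

**Theorem 2.** *In the setting of Theorem 1, if $c<1/\gamma_{\rm cus}$, then $\pi_{n,L}(Z^*)\to0$ uniformly over the above range of $h,k_L,k_U$. If $c>1/\gamma_{\rm cus}$, then $\pi_{n,L}(Z^*)\to1$ for $h=k_L=k_U=\gamma_{\rm cus}L$.*

The proof is in Appendix 4. Its second half uses the same two inequalities as the latency bound of Huang and Veeravalli (2025). The first half shows that no tuning does better. Lau and Gandy's theorem leaves $h$ undetermined; for tracking, the smallest value it allows, which gives the widest signal gap, is optimal to first order.

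### 3.2 Practical Implications

The next result, also proved in Appendix 4, bounds the gaps for all distributions.

**Proposition 2.** *For all $F_0,F_1$ as in Section 2.1,*

$$\tfrac12C<\gamma_{\rm cus}<\gamma_{\rm ord}<C\qquad\text{and}\qquad\gamma_{\rm ord}\ge(4\sqrt2-5)\,C.$$

*Neither $1/2$ nor $4\sqrt2-5$ can be replaced by a larger constant.*

So the critical length of the non-restarting CUSUM charts can always be shortened, but never halved. Preserving order costs a factor of at most $(5+4\sqrt2)/7\approx1.52$.

For $F_0=N(-\Delta/2,1)$ and $F_1=N(\Delta/2,1)$ we have $\phi=I\lambda(1-\lambda)$, $K_0=I\lambda^2$ and $K_1=I(1-\lambda)^2$. This gives $C=I/4$ and $\gamma_{\rm cus}=(3-2\sqrt2)I$. At $\gamma=3I/16$ we have $\kappa_0=\kappa_1=1/3$, the minimum in (4) is at $\lambda=1/2$, and $\Psi(\gamma)=3I/8$. Hence $\gamma_{\rm ord}=3I/16$, and $\Delta=1$ gives the table in Section 1.

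In this example the chart of Theorem 1(b) scores a subgroup with log-likelihood ratio $y$ by

$$s(y)=\operatorname{median}\left\{\tfrac34y-\tfrac3{16}dI,\ \ \tfrac32y,\ \ \tfrac34y+\tfrac3{16}dI\right\}.$$

Compared with (1), it amplifies weak evidence and discounts strong evidence. The gain is small and the construction uses large subgroups. The restarting chart gains much more from single observations. Each of its two modes is order-preserving between resets, but they add their drifts in opposite directions. Theorem 1(a) shows that a single order-preserving chart cannot imitate this.

## 4 Discussion

We have determined how far the non-restarting CUSUM charts can be improved for tracking, both within the order-preserving class and outside it. The results are consistent with the optimality theorem of Lau and Gandy, which concerns mean delays. They show that the order property behind that theorem has a first-order cost once every one of many periods must be signalled.

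Our results are asymptotic, and three restrictions remain. First, the subgroup size in Theorem 1(b) depends on $c$. For $d=1$ we show only that the critical constant lies between $1/\gamma_{\rm ord}$ and $1/\gamma_{\rm cus}$; the upper bound holds because the second half of Theorem 2 applies, with the same proof, to a single copy of (1). Second, the update $g$ may depend on the horizon but not on the current time. Third, the state is a single real number, so moving sums and banks of charts are not covered. It would be interesting to know whether a time-varying order-preserving chart can reach the Chernoff constant.

## Appendix 1

## Two Lemmas and Proof of Proposition 1

The first lemma is the standard change of measure.

**Lemma 1.** *Fix $\lambda\in[0,1]$, $j\in\{0,1\}$ and $a>0$.*

*(i) Uniformly over $B\in\mathcal F_m$ with $P_\lambda(B)\ge a$, we have $P_j(B)\ge e^{-mK_j(\lambda)-o(m)}$.*

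*(ii) Uniformly over sets $H$ with $F_j(H)\ge1/(2L)$, we have $F_{1-j}(H)\ge e^{-o(L)}$.*

*Proof.* Fix $\delta>0$. By the law of large numbers, the likelihood ratio of $P_\lambda$ to $P_j$ on $\mathcal F_m$ is at most $e^{m(K_j(\lambda)+\delta)}$, except on a set of $P_\lambda$-probability $o(1)$. This gives (i). For (ii),

$$F_{1-j}(H)\ge e^{-\delta L}\{F_j(H)-P_j(|Y_1|>\delta L)\},$$

and the subtracted term is $o(1/L)$ because $Y_1$ is integrable. ∎

A *test word* is a word of length at most $6L$ that begins with $1$ and whose periods all have length at least $L$. There are at most $(7L)^6$ test words.

**Lemma 2.** *Suppose that after every history there is a test word which, if it comes next, $Z$ fails to track with conditional probability at least $\varepsilon$. Then, for $n\ge8L$,*

$$\pi_{n,L}(Z)\le\{1-\varepsilon(7L)^{-6}\}^{\lfloor n/(8L)\rfloor-1}.$$

*The bound tends to zero if $L=\lceil c\log n\rceil$, $\varepsilon\ge e^{-\gamma L-o(L)}$ and $c\gamma<1$.*

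*Proof.* Extend each test word to length $8L$. If it ends in $1$, append zeros; if it ends in $0$, append $1^L$ and then zeros. Concatenate $\lfloor n/(8L)\rfloor-1$ such extensions, with the test words chosen independently and uniformly, and fill the remaining places with ones. All periods have length at least $L$, and the periods of the test words are left intact. Given the past, each extension is not tracked with probability at least $\varepsilon(7L)^{-6}$. The stated bound therefore holds for the average tracking probability, and so for the smallest. ∎

We also use Ville's (1939) inequality in the following form. If $\xi_1,\xi_2,\dots$ are independent with $Ee^{\xi_i}\le1$, then

$$P\Big(\sup_k\,(\xi_1+\dots+\xi_k)\ge x\Big)\le e^{-x}.\tag{6}$$

*Proof of Proposition 1.* Consider the test words $1^L0^L1^L$ and $1^L0^{2L}$. Let $B$ be the event that there is a signal $0$ in the second block of $L$ observations and a signal $1$ in the third. Tracking the first word requires $B$, and tracking the second requires its complement. The two laws differ only in the third block. By Chernoff's theorem the two failure probabilities sum to at least $e^{-CL-o(L)}$, and Lemma 2 applies.

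Now consider the first period that the restarting chart fails to track, and let its state be $j$. Either it is entered in mode $1-j$, or it is the initial period and $j=0$. If mode $j$ is not reached in $L$ steps, then the sum of the first $L$ values of $Y_t$ in the period has the wrong sign. This has probability at most $e^{-CL}$.

If mode $j$ is left within the period, then some consecutive increments $(\lambda^*-j)Y_t+C$ in the period sum to at least $CL$. Their exponentials have mean one under $F_j$, so (6) bounds this probability by $e^{-CL}$ for each starting time. The total failure probability is at most $2ne^{-CL}$. ∎

## Appendix 2

## Proof of Theorem 1(a)

We prove the following statement.

**Lemma 3.** *Let $\gamma'>\gamma_{\rm ord}$. For all large $L$, every order-preserving chart with $d=1$, from every starting value, fails to track some test word with probability greater than $e^{-\gamma'L}$.*

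The future of a chart depends on its history only through its current value, so Lemmas 2 and 3 give (a) for $d=1$. For general $d$, use words that are constant on subgroups and regard a subgroup as one observation. This multiplies $\phi$, $K_j$ and $\gamma_{\rm ord}$ by $d$ and replaces $L$ by $\lceil L/d\rceil$, so the conclusion is the same.

Suppose that Lemma 3 is false. Choose $\gamma$ with $\gamma_{\rm ord}<\gamma<\min(\gamma',C)$ and write $\gamma'=\gamma+3\eta$. Along a sequence $L\to\infty$ there are then charts that fail on each test word with probability at most $\varepsilon=e^{-(\gamma+3\eta)L}$. All constants below are independent of $L$, and all assertions are for large $L$ in this sequence.

Write $P^r_\lambda$ when the chart starts at $r$, and put

$$T_j=\inf\{t\ge1:R_t\in A_j\},\qquad\sigma=\inf\{t\ge0:R_t\in A_0\cup A_1\}.$$

The *mirror image* of a statement is obtained by exchanging the states $0$ and $1$, replacing $\lambda$ by $1-\lambda$, and reversing the order of $\mathcal S$.

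Steps 1 and 2 find an interval in which the chart rarely signals and which it rarely crosses against the data. Step 3 fixes constants. Step 4 replaces the chart on that interval by three deterministic monotone maps. Step 5 shows that no such maps exist.

### Step 1: consequences of tracking

Let

$$B_0=\{r\in A_0:P^r_0(T_1\le3L)\le4\varepsilon\},$$

which is a lower set. We claim that

$$P_1^{r_0}(T_1>L)\le2L\varepsilon\quad\text{for some }r_0\in A_0,\tag{7}$$

$$P_0^r(R_1\in B_0)\ge1/(2L)\quad\text{for every }r\in A_0.\tag{8}$$

Let $w=1^L$, and count time from the end of $w$. At time $0$ the chart is outside $A_0$ with probability at least $1-\varepsilon$, because $w$ is a test word. When zeros follow $w$, the time $\tau$ of the next signal $0$ satisfies $P(\tau>L)\le\varepsilon$, because $w0^L$ is a test word. Hence $P^r_0(T_0>L)\le2\varepsilon$ for some $r\notin A_0$. By monotonicity, the same bound holds for all $r\in A_0$.

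Under $w0^{2L}$, suppose that there is no signal $0$ in $(L,2L]$. Then either $\tau>L$, or a signal $0$ at some time $t\le L$ is followed by $L$ steps without one. These events have total probability at most $\varepsilon+2L\varepsilon\le1/2$. So $P(R_t\in A_0)\ge1/(2L)$ for some $t\in(L,2L]$. The test word $w0^t1^L$ gives

$$E\{\mathbf 1(R_t\in A_0)\,P_1^{R_t}(T_1>L)\}\le\varepsilon,$$

and (7) follows.

The test word $w0^{4L}$ and the strong Markov property give $E\{\mathbf 1(\tau\le L)P_0^{R_\tau}(T_1\le3L)\}\le\varepsilon$. Thus $P(\tau\le L,\ R_\tau\notin B_0)\le1/4$. With probability at least $3/4-2\varepsilon\ge1/2$, we therefore have $\tau\le L$, $R_{\tau-1}\notin A_0$ and $R_\tau\in B_0$. Hence for some $t\le L$,

$$P(R_{t-1}\notin A_0,\ R_t\in B_0)\ge1/(2L).$$

The inequality in (8) then holds for some $r\notin A_0$, and by monotonicity it holds on $A_0$.

The same arguments with $w=1^L0^L$ prove the mirror images of (7) and (8). All words used have length at most $6L$.

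### Step 2: a quiet interval

Let $K=\max\{K_0(1),K_1(0)\}$, which bounds every $K_j(\lambda)$. Fix an integer $k>K/\eta$ and a positive $\delta<\min\{\eta,\gamma/(2k)\}$. Define

$$D_j=\{r:P^r_{1-j}(\sigma\le L,\ R_\sigma\in A_j)\ge e^{-\delta L}\},\qquad J=\mathcal S\setminus(D_0\cup D_1).$$

The set $D_0$ is a lower set that contains $A_0$ and is disjoint from $A_1$. The mirror image holds for $D_1$, so $J$ is an interval. By (7), its mirror image and monotonicity,

$$P^r_j(T_j>L)\le e^{-\gamma L}\qquad(r\in J,\ j=0,1).\tag{9}$$

We next show that there are $u,z\in J$ with

$$P_0^u(R_t\in D_1\text{ for some }t\le L)\le e^{-\gamma L},\qquad P_1^z(R_t\in D_0\text{ for some }t\le L)\le e^{-\gamma L}.\tag{10}$$

Suppose that from every point of $B_0$ the chart stays in $D_0$ for $\lceil L/k\rceil$ steps with $P_1$-probability at least $1/2$. From a point of $D_0$, consider the following round: reach $A_0$ before $A_1$, step into $B_0$, and then stay in $D_0$ for $\lceil L/k\rceil$ steps. By the definition of $D_0$, (8) and Lemma 1(ii), a round has $P_1$-probability at least $e^{-2\delta L}/2$. It ends in $D_0$ and contains no signal $1$. Making $k$ rounds from $r_0$ gives

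$$P_1^{r_0}(T_1>L)\ge2^{-k}e^{-2k\delta L},$$

which contradicts (7).

So from some $r\in B_0$ the chart leaves $D_0$ within $\lceil L/k\rceil$ steps with $P_1$-probability at least $1/2$. By Lemma 1(i), its $P_0$-probability of doing so is at least $e^{-\eta L}$. From any point of $D_1$, the chart reaches $A_1$ within $L$ steps with $P_0$-probability at least $e^{-\delta L}$. The definition of $B_0$ and the strong Markov property now give

$$4\varepsilon\ge e^{-\eta L}\,e^{-\delta L}\inf_{x\notin D_0}P^x_0(R_t\in D_1\text{ for some }0\le t\le L).$$

The infimum is thus less than $e^{-\gamma L}$. Choose $u\notin D_0$ at which the probability is less than $e^{-\gamma L}$. Then $u\notin D_1$, so $u\in J$. The mirror image gives $z$, which proves (10).

From now on we use only (9), (10) and the definition of $J$. Together these are unchanged by taking mirror images.

### Step 3: choice of constants

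Take $p,q,\kappa_0,\kappa_1$ as in Section 2.3 for the present $\gamma$. By (2),

$$\kappa_1\{K_0(q)-\gamma\}+K_1(q)-\gamma=0,\qquad\kappa_0\{K_1(p)-\gamma\}+K_0(p)-\gamma=0.\tag{11}$$

Since $p<\lambda^*<q$, we have $K_1(q)<\gamma<K_0(q)$ and $K_0(p)<\gamma<K_1(p)$. The set

$$\Lambda=\{\lambda:K_0(\lambda)\ge\gamma,\ K_1(\lambda)\ge\gamma\}\tag{12}$$

is therefore a closed subinterval of $(p,q)$, and it contains $\lambda^*$. By the monotonicity of $K_0$ and $K_1$, the minimum in (4) is attained at some $\lambda\in\Lambda$. Fix this $\lambda$.

Because $\Psi(\gamma)<2\gamma$, there is a number $v\ne0$ with

$$-\gamma\le\frac{K_0(\lambda)-\gamma}{\kappa_0}-\gamma<v<\gamma-\frac{K_1(\lambda)-\gamma}{\kappa_1}\le\gamma.\tag{13}$$

Taking mirror images changes the sign of $v$, so we may assume $v>0$. Put

$$a_0=\gamma/K_1(p)<1,\qquad a_1=\gamma/K_0(q)<1,\qquad a_*=\gamma/v>1.$$

Choose $f\in(0,1)$ and $f'>0$ so that

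$$(1-f)a_1+fa_*=1,\qquad(1+f')a_0+f'a_*=1.$$

By (13), $\kappa_1(v-\gamma)+K_1(\lambda)-\gamma<0$. Average this, with weight $fa_*$, and the first identity in (11), with weight $(1-f)a_1$. The terms in $\kappa_1$ cancel, leaving

$$(1-f)a_1K_1(q)+fa_*K_1(\lambda)<\gamma.$$

In the same way, $\kappa_0(-v-\gamma)+K_0(\lambda)-\gamma<0$ and the second identity in (11) give

$$(1+f')a_0K_0(p)+f'a_*K_0(\lambda)<\gamma.$$

Increase $f$ and $f'$ slightly to rationals with a common denominator $Q$, keeping $f<1$ and both strict inequalities. The two sums that were equal to one now exceed one. For a large integer $M>K/\delta$, let $N_0,N_1,N_*$ be the largest multiples of $Q$ strictly below $a_0M,a_1M,a_*M$. Fix $M$ so large that these are positive and

$$(1-f)N_1+fN_*\ge M,\qquad(1-f)N_1K_1(q)+fN_*K_1(\lambda)<\gamma M,\tag{14}$$

$$(1+f')N_0+f'N_*\ge M,\qquad(1+f')N_0K_0(p)+f'N_*K_0(\lambda)<\gamma M.\tag{15}$$

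### Step 4: median maps

Let $m=\lceil L/M\rceil$. For $\mu\in\{p,\lambda,q\}$, let $G_\mu(r)$ be the smallest median of $R_m$ under $P_\mu^r$. This is a non-decreasing map of $\mathcal S$ into itself, so each of its orbits is a monotone sequence.

For $r\in J$ we have

$$P^r_\mu(\sigma\le m)\le1/4.\tag{16}$$

Otherwise $\{\sigma\le m,\ R_\sigma\in A_j\}$ would have $P_\mu^r$-probability at least $1/8$ for some $j$. Since $K/M<\delta$, Lemma 1(i) would then put $r$ in $D_j$.

Consider points $x_0,\dots,x_b$ of $J$ and labels $\mu_1,\dots,\mu_b\in\{p,\lambda,q\}$.

- They form an *upper path* if $x_i\ge G_{\mu_i}(x_{i-1})$ for all $i$. Its cost is $\sum_iK_1(\mu_i)$.
- They form a *lower path* if $x_i\le G_{\mu_i}(x_{i-1})$ for all $i$. Its cost is $\sum_iK_0(\mu_i)$.

**Claim.** *For each fixed $b\ge M$ and all large $L$, there is no upper or lower path with $b$ steps and cost less than $\gamma M$.*

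Take an upper path. By (16), the event $\{\sigma>m,\ R_m\le x_i\}$ has probability at least $1/4$ under $P^{x_{i-1}}_{\mu_i}$. On the same observations, a chart started at or below $x_{i-1}$ avoids $A_1$ and ends at or below $x_i$. Applying Lemma 1(i) to each of the $b$ blocks gives

$$P_1^{x_0}(T_1>L)\ge\exp\Big\{-\frac LM\sum_iK_1(\mu_i)-o(L)\Big\}.$$

There are finitely many label sequences, so a cost below $\gamma M$ contradicts (9) for large $L$. The mirror image handles lower paths. This proves the Claim.

Now let $u_i=G_q^i(u)$ for $0\le i\le N_1$. If $u_1\le u_0$, then the constant sequence at $u$ is an upper path whose first $M$ steps cost $MK_1(q)<\gamma M$. This is impossible, so the $u_i$ are non-decreasing. By the definition of a median, monotonicity and Lemma 1(i),

$$P_0^u(R_{N_1m}\ge u_{N_1})\ge\exp\{-N_1K_0(q)L/M-o(L)\}>e^{-\gamma L}.$$

Also $N_1m\le L$, because $N_1<M$. So (10) shows that $u_{N_1}\notin D_1$. Hence all the $u_i$ lie in $J$, and they form an upper path with labels $q$.

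By the mirror image, the points $z_i=G_p^i(z)$, $0\le i\le N_0$, are non-increasing and form a lower path with labels $p$. They decrease strictly, because a fixed point of $G_p$ in $J$ would give a constant lower path of cost $MK_0(p)<\gamma M$.

### Step 5: a path that is too cheap

Cut each of these two paths into $Q$ equal pieces. The cut points are

$$y_i=u_{iN_1/Q},\qquad e_i=z_{N_0-iN_0/Q}\qquad(0\le i\le Q),$$

so that $e_0<e_1<\dots<e_Q$. Let $H$ be the $(N_*/Q)$-fold iterate of $G_\lambda$.

*Case 1: $H(e_i)\ge e_{i+1}$ for some $i$.* The orbit $x_s=G_\lambda^s(e_i)$ is then non-decreasing. If it passes above $e_{i+1}$, monotonicity gives $G_\lambda(e_{i+1})\ge e_{i+1}$. It follows that

$$\min(x_s,e_{i+1}),\qquad0\le s\le N_*/Q,$$

is a lower path from $e_i$ to $e_{i+1}$ with labels $\lambda$. Together with the piece of $(z_s)$ from $e_{i+1}$ to $e_i$, it makes a loop. Insert this loop $f'Q$ times into $(z_s)$. The result is a lower path with $(1+f')N_0$ labels $p$ and $f'N_*$ labels $\lambda$. By (15), this contradicts the Claim.

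*Case 2: $H(e_i)<e_{i+1}$ for every $i$.* Raising the last point of an upper path within $J$ gives another upper path. So for each $i$ there is an upper path from $e_i$ to $e_{i+1}$ with $N_*/Q$ labels $\lambda$. To construct it, stay at $e_i$ if $G_\lambda(e_i)\le e_i$, follow the orbit otherwise, and then raise the last point to $e_{i+1}$. Call this the $i$th $\lambda$-piece. Call the part of $(u_s)$ from $y_i$ to $y_{i+1}$ the $i$th $q$-piece.

We choose one of the two pieces for each $i=0,\dots,Q-1$ and join them in order. At a cut $i\in\{1,\dots,Q-1\}$, we may pass from a $q$-piece to a $\lambda$-piece if $y_i\le e_i$. We may pass from a $\lambda$-piece to a $q$-piece if $y_i>e_i$. Let $U$ and $V$ be these two sets of cuts, respectively. Regard them as sets of residues modulo $Q$, and add $0$ to both.

The sequence $0,fQ,2fQ,\dots$ modulo $Q$ starts in $U$ and eventually returns to $0\in V$. Every residue lies in $U\cup V$. Looking at the first term after the start that lies in $V$, we find $i\in U$ with $i+fQ\in V$. (This is a discrete form of the argument for the horizontal chord theorem.)

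Use $\lambda$-pieces for the indices $i,\dots,i+fQ-1$ modulo $Q$, and $q$-pieces for the rest. The kind of piece changes only at the cuts $i$ and $i+fQ$, where the change is permitted. We obtain an upper path with $(1-f)N_1$ labels $q$ and $fN_*$ labels $\lambda$. By (14), this contradicts the Claim.

Both cases are impossible, which proves Lemma 3 and Theorem 1(a). ∎

## Appendix 3

## Proof of Theorem 1(b)

Let $\gamma=\gamma_{\rm ord}$, take the corresponding $p,q,\kappa_0,\kappa_1$, and define $\Lambda$ by (12). We first find $b_0,b_1>0$ such that the numbers

$$p'=\frac{b_0}{1+b_0},\qquad q'=\frac1{1+b_1},\qquad\lambda=\frac{b_0}{b_0+b_1}$$

satisfy

$$\phi(p')\ge\gamma,\qquad\phi(q')\ge\gamma,\qquad\frac{K_0(\lambda)-\gamma}{b_0}+\frac{K_1(\lambda)-\gamma}{b_1}\ge2\gamma.\tag{17}$$

If $\kappa_0/(\kappa_0+\kappa_1)\in\Lambda$, take $b_j=\kappa_j$ and use $\Psi(\gamma)=2\gamma$.

Otherwise we may assume, by symmetry, that $\kappa_0/(\kappa_0+\kappa_1)$ exceeds the right end point $\lambda$ of $\Lambda$. At that point $K_1(\lambda)=\gamma$. Take $b_0=\kappa_0$ and $b_1=\kappa_0(1-\lambda)/\lambda>\kappa_1$, so that $p'=p$ and $q'<q$. By (4), $K_0(\lambda)\ge\gamma(1+2\kappa_0)$, which is the last inequality in (17). By (2), concavity and $\lambda>p$,

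$$\gamma\{1+2(1-\lambda)\kappa_0\}\le\phi(\lambda)\le\lambda\gamma/p=\lambda\gamma(1+1/\kappa_0).$$

This rearranges to $b_1(1+2\kappa_0)\le1$. Hence $b_1<1/\kappa_0$, which says that $q'>p$. So $\phi(q')\ge\gamma$, and (17) holds.

By (17) there is a number $v$ with

$$K_1(\lambda)+b_1v\ge\gamma(1+b_1),\qquad K_0(\lambda)-b_0v\ge\gamma(1+b_0).$$

For a subgroup of size $d$ with log-likelihood ratio $y$, put

$$s_0=(1-p')y-d\gamma,\qquad s_1=q'y+d\gamma,\qquad s_*=dv+\frac{y-d\{K_0(\lambda)-K_1(\lambda)\}}{b_0+b_1},$$

and let $s$ be the median of these three numbers. Use the recursion (1) on subgroups, with increments $s$, upper boundary $h=\gamma L$, $A_0=\{0\}$ and $A_1=\{h\}$.

The identity $E_0e^{\mu y}=E_1e^{-(1-\mu)y}=e^{-d\phi(\mu)}$ gives

$$E_1e^{-b_1s_1}=e^{-d\{\phi(q')+b_1\gamma\}},\qquad E_1e^{-b_1s_*}=e^{-d\{K_1(\lambda)+b_1v\}},$$

$$E_0e^{b_0s_0}=e^{-d\{\phi(p')+b_0\gamma\}},\qquad E_0e^{b_0s_*}=e^{-d\{K_0(\lambda)-b_0v\}}.$$

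The median of three numbers lies between any two of them. Therefore

$$E_1e^{-b_1s}\le2e^{-d\gamma(1+b_1)},\qquad E_0e^{b_0s}\le2e^{-d\gamma(1+b_0)}.\tag{18}$$

Fix $\beta\in(0,1)$ with $c\beta\gamma>1$. Since $s\le\max(s_0,s_1)$,

$$E_0e^{\beta s}\le e^{-d\beta\gamma}+e^{-d\{\phi(\beta q')-\beta\gamma\}}.$$

Strict concavity gives $\phi(\beta q')>\beta\phi(q')\ge\beta\gamma$, so this bound tends to zero as $d\to\infty$. By symmetry, so does $E_1e^{-\beta s}$. Fix $d$ so large that both expectations are at most one and $c(\gamma-d^{-1}\log2)>1$.

A period of state $1$ contains at least $k=\lfloor L/d\rfloor-1$ complete subgroups. If the chart does not touch $h$ during the first $k$ of them, their scores sum to less than $h$. By (18) and Markov's inequality, this has probability at most

$$e^{b_1h}\{2e^{-d\gamma(1+b_1)}\}^k=O(2^{L/d}e^{-\gamma L}).$$

If the chart moves from $h$ to $0$ within the period, then some consecutive scores from that period sum to at most $-h$. By (6), this has probability at most $e^{-\beta\gamma L}$ for each starting subgroup.

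Periods of state $0$ are symmetric. Uniformly over the words, the failure probability is

$$O\big(n\,2^{L/d}e^{-\gamma L}+n\,e^{-\beta\gamma L}\big)\to0.\qquad∎$$

## Appendix 4

## Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Write $\gamma=\gamma_{\rm cus}$, and note that $\gamma<C$.

First take $h=k_L=k_U=\gamma L$. Signal $1$ then means that both charts are at $h$, and signal $0$ that both are at $0$. If a period of state $1$ contains no signal $1$, then its first $L$ values of $Y_t$ sum to less than $h$. For a $\lambda$ attaining the first maximum in (5), this has probability at most

$$e^{(1-\lambda)h-L\phi(\lambda)}\le e^{-\gamma L}.$$

The second maximum in (5) handles periods of state $0$. By (6), reversals have probability at most $e^{-h}$ for each starting time. The total failure probability is at most $2ne^{-\gamma L}$, which proves the second assertion.

For the first assertion, we may assume by symmetry that $\gamma$ is the first maximum in (5). Let $\lambda$ solve $K_0(\lambda)=2K_1(\lambda)$. Then (2) shows that $\gamma=K_1(\lambda)=E_\lambda Y_1$. Fix $\eta>0$ with $\gamma+3\eta<C$.

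Start the two charts at any ordered pair of values. If $1^L0^L$ is tracked with probability below $1/2$, then it already serves as the test word in Lemma 2. Otherwise, condition on the event that it is tracked. On this event $R^L_{2L}\le k_L$, because $R^L_t>k_L$ forces signal $1$.

Suppose that $k_L\le(\gamma+2\eta)L$, and let $m=\lceil(\gamma+3\eta)L/K_0(1)\rceil\le L$. Under $F_1$, the next $m$ increments sum to more than $(\gamma+2\eta)L$ with probability tending to one. By Lemma 1(i), under $F_0$ they do so with probability at least $e^{-(\gamma+3\eta)L-o(L)}$. The lower chart then touches $h$ or exceeds $k_L$, and either event forces signal $1$. So $1^L0^{2L}$ is not tracked.

Suppose instead that $k_L>(\gamma+2\eta)L$, and use the word $1^L0^{2L}1^L$. Over any stretch of time, the final value of (1) is at most the larger of two quantities: the initial value plus the sum of the increments, and the largest sum over a terminal segment, possibly empty. Also, by the strong law, partial sums over $L$ steps stay uniformly within $o(L)$ of their means. Since $E_0Y_1<-C$, with probability tending to one,

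$$R^L_{3L}\le\max\{k_L-(\gamma+2\eta)L,\ \eta L\}\le k_L-(\gamma+\eta)L.$$

Under $F_\lambda$, with probability tending to one, every sum of consecutive increments among the next $L$ is less than $(\gamma+\eta)L$. By Lemma 1(i), this event has probability at least $e^{-\gamma L-o(L)}$ under $F_1$. On it, the last period contains no signal $1$.

These bounds are uniform in the parameters and the starting values. Lemma 2, with $\eta$ small, completes the proof. ∎

*Proof of Proposition 2.* Taking $\lambda=\lambda^*$ in (5) gives $\gamma_{\rm cus}>C/2$. We saw in Section 2.3 that $\gamma_{\rm ord}<C$.

Now let $\gamma=\gamma_{\rm cus}$. By (5), there are $b_0,b_1\in(0,1)$ with $\phi(b_0)\ge\gamma(1+b_0)$ and $\phi(1-b_1)\ge\gamma(1+b_1)$. By strict concavity, $\phi$ exceeds $\gamma$ at $b_0/(1+b_0)$ and at $1/(1+b_1)$. Hence $\kappa_j<b_j$. For every $\lambda$, inequality (2) at $\mu=b_0$ and at $\mu=1-b_1$ gives

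$$\frac{K_0-\gamma}{b_0}\ge\gamma+K_0-K_1,\qquad\frac{K_1-\gamma}{b_1}\ge\gamma+K_1-K_0.$$

The left sides thus sum to at least $2\gamma$. Taking positive parts and replacing $b_j$ by $\kappa_j$ strictly increases that sum. So $\Psi(\gamma)>2\gamma$, which means $\gamma_{\rm cus}<\gamma_{\rm ord}$.

For exponential distributions with means $1$ and $\rho>1$,

$$\phi(\lambda)=\lambda\log\rho+\log(1-\lambda+\lambda/\rho)\le\lambda\log\rho.$$

As $\rho\to\infty$ we get $C\sim\log\rho$, while $\gamma_{\rm cus}\le\frac12\log\rho$. The constant $1/2$ is therefore best possible.

Finally, let $\gamma=xC$ with $0<x<1$, and write $w=\lambda^*$. Concavity gives $p\le xw$ and $1-q\le x(1-w)$. By (2), $(1-w)(K_0-\gamma)^++w(K_1-\gamma)^+\ge(1-x)C$. Hence

$$\frac{\Psi(xC)}C\ge\min\{\chi(w),\chi(1-w)\},\qquad\chi(w)=\frac{(1-x)(1-xw)}{xw(1-w)}.$$

The difference $\chi(w)-2x$ has the sign of $2x^2w^2-x(1+x)w+1-x$. This quadratic in $w$ has minimum $(7-10x-x^2)/8$, attained at $w=(1+x)/(4x)$. The minimum is zero for $x=4\sqrt2-5$, which proves the stated lower bound on $\gamma_{\rm ord}$.

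For sharpness, take any $x\in(4\sqrt2-5,1)$ and put $w=(1+x)/(4x)\in(0,1)$, so that $\chi(w)<2x$. Consider the distributions on $\{0,1\}$ with

$$F_0(\{1\})=e^{-N/(1-w)},\qquad F_1(\{0\})=e^{-N/w}.$$

As $N\to\infty$, $\phi(\lambda)/N$ converges uniformly to $\min\{\lambda/w,(1-\lambda)/(1-w)\}$. Hence $C\sim N$ and $p\to xw$. Direct calculation of the two divergences gives $(1-w)K_0+wK_1=N+O(1)$, uniformly in $\lambda$. Evaluating (4) at the point where $K_1=xC$ yields

$$\limsup_{N\to\infty}\Psi(xC)/C\le\chi(w)<2x.$$

So $\gamma_{\rm ord}<xC$ for large $N$. ∎
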